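# Hidden Norms in Quadratic Programming: A Complete Classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Freund characterized the convex quadratic programs whose objective can be replaced, preserving order, by a Euclidean norm built from a factor of the Hessian. We solve the problem for arbitrary norms and arbitrary symmetric Hessians, allow auxiliary variables, and ask only that the replacement remain valid when any one linear constraint is added. A feasible program admits such a replacement exactly when it is of one of three types, and each type has an explicit order-preserving norm. For rational data, recognition reduces to linear programming in the convex case and is coNP-complete in general. We also determine when the norm can be Euclidean. Finally, if validity under added constraints is not required, every convex quadratic program is equivalent to one explicit Euclidean minimum norm problem in homogeneous primal and dual variables.

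**Key Words:** Quadratic program, norm, minimum norm problem, convexifiable function, gauge program.

**Running Header:** Classification of Hidden Norms.

---

Consider the quadratic program

$$\text{QP:}\qquad \underset{x}{\text{minimize}}\quad f(x)=\tfrac12x^tQx+q^tx\qquad\text{subject to:}\quad Ax\ge b,$$

where $Q$ is a symmetric $n\times n$ matrix. We write $\chi$ for its feasible region, $\operatorname{rec}(\chi)=\{r\mid Ar\ge0\}$, and $\|\cdot\|$ for the Euclidean norm. When $Q$ is positive semi-definite, $M$ denotes a matrix with $M^tM=Q$, and the dual program is

$$\text{QD:}\qquad \underset{p,\lambda}{\text{maximize}}\quad -\tfrac12p^tQp+b^t\lambda\qquad\text{subject to:}\quad -Qp+A^t\lambda=q,\quad\lambda\ge0.$$

Which of these programs are minimum norm problems in disguise? Freund [9, Propositions 1 and 2] gave the following answer for feasible QP with $Q$ positive semi-definite. Some function $\|Cx+d\|$ with $C^tC=Q$ orders the feasible points as $f$ does if and only if the system

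$$A^t\pi+Qs=q,\quad A^t\delta-Qs=-q,\quad b^t\pi+b^t\delta\ge0,\quad \pi,\delta\ge0\tag{1}$$

is solvable. The corresponding system for QD is

$$Av\ge b,\quad Av'\le b,\quad Qv=Qv',\quad q^tv=q^tv'.\tag{2}$$

He showed by an example that (1) ceases to be necessary when the restriction $C^tC=Q$ is dropped, and gave no condition to take its place.

The main result of this note, Proposition 3, supplies that condition. It also removes the restrictions that the norm be Euclidean, that $f$ be convex, and that no new variables be used, and it weakens the order requirement. Propositions 4, 5 and 6 treat Euclidean norms, the dual program, and recognition. Proposition 7 gives a Euclidean reformulation of a different kind, which exists for every convex program.

Three lines of earlier work are relevant. First, Fenchel's question of when a function becomes convex under an increasing transformation has a large literature, see Kannai [12] and Connell and Rasmusen [4]. For quadratic functions, the domains of quasiconvexity and the convexifying square root are known from Ferland [7] and Schaible [16], and a related Lipschitz property is studied in [13]. We use these ideas, and Debreu's idea of a least convex representation [5]. A norm, however, must be Lipschitz as well as convex, and the work below lies in finding what this forces. Second, Aravkin et al. [2] turn any nonnegative convex objective into a gauge by taking its perspective. That gauge takes the value $+\infty$ and is not a norm. Third, De Loera, Haddock and Rademacher [6] reduce linear programming to finding the minimum norm point of a simplex, by a chain of reductions that does not aim to preserve order.

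We begin with terminology. A *norm objective* on $\chi$ is a function

$$h(x)=\min_w\{N(Cx+Dw+d)\mid Ex+Fw\ge e\},$$

where $N$ is any norm on a finite-dimensional space and the constraints on $w$ are solvable for each $x\in\chi$. It is *Euclidean* if $N=\|\cdot\|$, and *simple* if $h(x)=N(Cx+d)$.

A function $h$ on $\chi$ is *monotone* if, for feasible points, $h(x)<h(x')$ holds exactly when $f(x)<f(x')$. It is *faithful* if, for every vector $a$ (possibly zero) and scalar $\beta$, each minimizer of $h$ over $\chi\cap\{x\mid a^tx\ge\beta\}$ minimizes $f$ over that set. Monotone functions are faithful. We say that QP *hides a norm* if it has a faithful norm objective. Some requirement of this kind is needed, since otherwise one could solve QP first and use the distance to a solution, as noted in [9].

In the next definition, $c$ is a constant, $y$ is a vector-valued affine function of $x$, $z$ is a scalar affine function of $x$, and all conditions are to hold on $\chi$. The function $f$ is

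- *elliptic* if $f=c+\frac12\|y\|^2$;
- *parabolic* if $f=c+\frac12\|y\|^2+z$, with $y$ bounded and $z\ge0$;
- *hyperbolic* if $f=c+\frac12\|y\|^2-\frac12z^2$, with $z$ bounded and $\|y\|\le\rho z$ for some $\rho\in(0,1)$.

The types may overlap. The definitions make sense for any convex set $\chi$, and Propositions 1 and 2 and Lemma 1 are proved in that generality.

**Proposition 1.** If $f$ is elliptic, parabolic or hyperbolic on a nonempty convex set $\chi$, then there is a simple monotone norm objective on $\chi$.

*Proof:* In the elliptic case take $\|y\|$.

In the parabolic case, let $\nu(y,\omega)$ be the norm whose unit ball consists of the points within Euclidean distance one of the segment $\{0\}\times[-1,1]$. Define the norm

$$N_1(y,\omega,z)=\nu(y,\omega)+|z|.$$

Choose $R>0$ with $\|y\|\le R$ on $\chi$, and put $\alpha=(\|y\|^2+R^2)/(2R)$. Then $0<\alpha\le R$ and $\|y\|^2+(R-\alpha)^2=\alpha^2$. Thus $(y,R)/\alpha$ is at distance exactly one from the segment, so $\nu(y,R)=\alpha$. (This is the quadratic part of Huber's loss function.) Therefore, on $\chi$,

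$$N_1(y,R,z/R)=(f-c)/R+R/2,$$

which is strictly increasing in $f$.

In the hyperbolic case, append a zero coordinate to $y$ if it has no coordinates. Put $\kappa=\rho/\sqrt{1-\rho^2}$ and

$$N_2(y,z,\omega)=\max_{\|u\|\le\kappa}\left|\,\omega+u^ty-z\sqrt{1+\|u\|^2}\,\right|.$$

This is a seminorm. If it vanishes, then $u=0$ gives $\omega=z$, comparison of $u$ with $-u$ gives $y=0$, and $\|u\|=\kappa$ gives $z=0$. So it is a norm.

On $\chi$ let $\sigma=\sqrt{z^2-\|y\|^2}$, and choose $R\ge2\sqrt{1+\kappa^2}\,\sup_\chi z$. For $\|u\|\le\kappa$,

$$\sigma\le z\sqrt{1+\|u\|^2}-u^ty\le R,$$

where the first inequality is the Cauchy–Schwarz inequality for $(1,u)$ and $(\sigma,y)$. That inequality is tight if $z=0$. If $z>0$, it is tight at $u=y/\sigma$, which satisfies $\|u\|\le\kappa$. Hence

$$N_2(y,z,R)=R-\sigma=R-\sqrt{2(c-f)},$$

which is strictly increasing in $f$. ∎

We turn to necessity. The denominator in the following lemma is needed only for Proposition 4.

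**Lemma 1.** Let $h=h_0/\ell$ be faithful on a convex set $\chi$, where $h_0$ is convex and Lipschitz on $\chi$, and $\ell$ is affine and positive on $\chi$.

(i) On each segment in $\chi$, every minimizer of $h$ minimizes $f$. In particular, $h(x)<h(x')$ whenever $x\ne x'$ and $f$ is strictly increasing along the segment from $x$ to $x'$.

(ii) If $x^0$ is an interior point of $\chi$ and $\nabla f(x^0)\ne0$, then $h=\phi\circ f$ near $x^0$, for a strictly increasing function $\phi$.

*Proof:* (i) Let $x$ minimize $h$ on a segment $S$, with value $\alpha$. The function $h_0-\alpha\ell$ is convex and Lipschitz, so it extends to a finite convex function on $R^n$. It is nonnegative on $S$ and zero at $x$. By [15, Theorem 27.4], it has a subgradient $a$ at $x$ with $a^t(x'-x)\ge0$ for all $x'\in S$. The subgradient inequality shows that $x$ minimizes $h$ over $\chi\cap\{x'\mid a^tx'\ge a^tx\}$. Hence $x$ minimizes $f$ over this set, which contains $S$. The second assertion follows because $h$ attains its minimum on each segment.

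(ii) Choose smooth local coordinates at $x^0$, the first of which is $f$, and let $W\subset\chi$ be an open coordinate box around $x^0$. Points $x,x'\in W$ with $f(x)<f(x')$ are joined by a smooth curve in $W$ along which $f$ has positive derivative. Then $f$ is strictly increasing along each side of a sufficiently fine inscribed polygon, so $h(x)<h(x')$ by (i). By continuity, $f(x)=f(x')$ implies $h(x)=h(x')$ on $W$. ∎

**Proposition 2.** Suppose that $f$ is bounded below on a nonempty convex set $\chi$, and that some convex Lipschitz function $h$ on $\chi$ is faithful.

(i) If $f$ is convex on $\chi$, it is elliptic or parabolic.

(ii) Otherwise, $f=c+\frac12\|y\|^2-\frac12z^2$ on $\operatorname{aff}(\chi)$, for some affine map $(y,z)$ of $\operatorname{aff}(\chi)$ onto a space $R^k\times R$. Every such representation satisfies the hyperbolic conditions, after a change in the sign of $z$ if necessary.

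*Proof:* By passing to $\operatorname{aff}(\chi)$, we may assume that $\chi$ has nonempty interior $\chi^\circ$. If $Q$ is positive semi-definite and $q$ lies in its column space, completing the square shows that $f$ is elliptic. Two cases remain.

*Case 1:* $Q$ is positive semi-definite and $q$ is not in its column space. Take $M$ of full row rank, $y=Mx$ and $z=q^tx$. Then $(y,z)$ is surjective and $f=\frac12\|y\|^2+z$. Put $g=f$.

*Case 2:* $Q$ has a negative eigenvalue. We first recover the normal form of [7, 16]. There is no pair $x\in\chi^\circ$, $v\in R^n$ with

$$v^t\nabla f(x)=0,\qquad v^tQv<0.\tag{3}$$

Indeed, for small $\epsilon>0$, Lemma 1(i) would give $h(x\pm\epsilon v)<h(x)$, contradicting convexity.

It follows that $Q$ has only one negative eigenvalue, since a plane on which $Q$ is negative definite would contain a solution $v$ of (3). Also $q$ is orthogonal to the null space of $Q$. Otherwise we could solve (3) by adding a suitable null vector to any $v$ with $v^tQv<0$. So $f$ has a critical point, and diagonalization gives a representation as in (ii).

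Fix any such representation. At a point with $|z|<\|y\|$, the direction $(zy/\|y\|^2,1)$ would solve (3). At $(y,z)=0$, the direction $(0,1)$ would do so. The image of $\chi^\circ$ is open and convex, so after a change of sign we have $z>\|y\|$ on $\chi^\circ$. Put $\sigma=\sqrt{z^2-\|y\|^2}$ and $g=-\sigma$.

In either case, let $\Omega$ be the image of $\chi^\circ$ under $(y,z)$. The function $g$ is smooth on $\Omega$, has no critical point there, and is a strictly increasing function of $f$. Each point of $\Omega$ is interior to a segment on which $g$ is affine and nonconstant. In Case 1 this segment is parallel to the $z$-axis, and in Case 2 it lies on a ray through the origin.

By Lemma 1(ii), near each $x\in\chi^\circ$ we have $h=\psi\circ g$ with $\psi$ strictly increasing. Restricting $h$ to a lift of the segment just described shows that $\psi$ is convex near $g(x)$. Let $\mu(x)>0$ be the right derivative of $\psi$ at $g(x)$. Locally, $\mu$ is a positive nondecreasing function of $g$. Hence it is constant on the (convex) fibers of $(y,z)$ in $\chi^\circ$, and we regard it as a function on $\Omega$. It has three properties:

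(a) $\mu$ is bounded away from zero on compact subsets of $\Omega$;

(b) $\mu$ is nondecreasing along each segment on which $g$ is nondecreasing;

(c) $\mu\|\nabla g\|\le\Lambda$ for some constant $\Lambda$, the gradient being taken in $(y,z)$.

Properties (a) and (b) follow from the local description of $\mu$. For (c), lift the unit vector $\nabla g/\|\nabla g\|$ by a fixed right inverse of the linear part of $(y,z)$. The directional derivative of $h$ along the lift is $\mu\|\nabla g\|$, and $h$ is Lipschitz.

Fix a point $\xi^0=(y^0,z^0)$ of $\Omega$.

*Conclusion of Case 1.* We show that $y$ is bounded, which is clear if $\Omega$ is bounded. Otherwise the open convex set $\Omega$ has a nonzero recession direction $(r_y,r_z)$, see [15, Section 8]. Note that $\|\nabla g\|\ge\|y\|$.

If $r_y\ne0$, then along a ray in this direction $g$ is eventually increasing and $\|y\|\to\infty$. This contradicts (b) and (c). So $r_y=0$, and $r_z>0$ because $f$ is bounded below.

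Now let $(y,z)\in\Omega$. For large $T$, the point $(y,z+T)$ lies in $\Omega$, and the derivative of $g$ at $\xi^0$ toward this point is positive. Since $g$ is convex, it increases along the whole segment. By (b) and (c), $\|y\|\le\Lambda/\mu(\xi^0)$.

Thus $y$ is bounded on $\chi$, and $z=f-\frac12\|y\|^2$ is bounded below. After adding a constant to $z$, we see that $f$ is parabolic.

*Conclusion of Case 2.* Since $f$ is bounded below, $\sigma^2\le K$ on $\Omega$ for some $K$. Evaluating $\sigma^2$ at the midpoint of $\xi^0$ and $(y,z)\in\Omega$ gives

$$(z^0-\|y^0\|)\,z\le z^0z-(y^0)^ty\le2K.$$

So $\Omega$ is bounded. It remains to bound $z/\sigma$.

Let $\sigma_0=\sigma(\xi^0)$. There is a constant $K'\ge\sigma_0^2$ such that, for every $\xi\in\Omega$, the function $\theta\mapsto\sigma^2(\xi^0+\theta(\xi-\xi^0))$ is $K'$-Lipschitz on $[0,1]$. Put $\eta=3\sigma_0^2/(4K')$. The set

$$\Omega'=\xi^0+(1-\eta)(\operatorname{cl}\Omega-\xi^0)$$

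is a compact subset of $\Omega$, so $\mu\ge\mu_0>0$ on it by (a).

Suppose that $\sigma(\xi)\le\sigma_0/2$, and let $\xi^*=\xi^0+\theta^*(\xi-\xi^0)$ maximize $\sigma$ on the segment $[\xi^0,\xi]$. From $\xi^*$ to $\xi$, the value of $\sigma^2$ falls by at least $3\sigma_0^2/4$. Hence $1-\theta^*\ge\eta$ and $\xi^*\in\Omega'$. As $\sigma$ is concave, $g$ is nondecreasing from $\xi^*$ to $\xi$, so $\mu(\xi)\ge\mu_0$ by (b). Then (c) gives $z/\sigma\le\|\nabla g\|\le\Lambda/\mu_0$ at $\xi$.

At all other points of $\Omega$, we have $z/\sigma\le2\sup_\Omega z/\sigma_0$. Thus $z\le\Gamma\sigma$ on $\Omega$ for some $\Gamma>1$. Equivalently, $\|y\|\le\sqrt{1-\Gamma^{-2}}\,z$, and this extends to $\chi$ by continuity. ∎

From now on $\chi$ is the feasible region of QP. In the convex case, the one condition to be added to Freund's is the linear system

$$UA=Q,\quad VA=-Q,\quad A^t\pi=q,\quad U\ge0,\quad V\ge0,\quad\pi\ge0,\tag{4}$$

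whose unknowns are the matrices $U,V$ and the vector $\pi$, with inequalities read entrywise.

**Proposition 3.** Let QP be feasible, with $Q$ any symmetric matrix. The following are equivalent:

(i) QP hides a norm;

(ii) QP has a simple monotone norm objective;

(iii) $f$ is elliptic, parabolic or hyperbolic on $\chi$.

If $Q$ is positive semi-definite, then $f$ is elliptic exactly when (1) is solvable, and parabolic exactly when (4) is solvable. In that case QP hides a norm if and only if (1) or (4) is solvable.

*Proof:* Proposition 1 shows that (iii) implies (ii), and (ii) clearly implies (i).

Let $h$ be a faithful norm objective. It is convex, being a partial minimum of a convex function. By Hoffman's bound [11], there is a constant $H$ such that, for $x,x'\in\chi$, every $w$ feasible for $x$ lies within distance $H\|x-x'\|$ of some $w'$ feasible for $x'$. Thus $h$ is Lipschitz. Affine images of polyhedra are closed, so $h$ attains its minimum on $\chi$. By faithfulness $f$ does too, and Proposition 2 gives (iii).

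Now let $Q$ be positive semi-definite. If (1) is solvable, then $f-\frac12\|Mx+Ms\|^2$ is constant on $\chi$ [9, proof of Proposition 1], so $f$ is elliptic. If (1) is not solvable, there are feasible points $\bar x,\tilde x$ with $Q\bar x=Q\tilde x$ and $q^t\bar x>q^t\tilde x$ [9, proof of Proposition 2]. Then $f$ is affine and nonconstant on a feasible segment, which is impossible for an elliptic function.

By Farkas' lemma, (4) is solvable if and only if

$$Qr=0\quad\text{and}\quad q^tr\ge0\qquad\text{for all }r\in\operatorname{rec}(\chi).\tag{5}$$

A parabolic function is affine and nondecreasing on every feasible ray, which gives (5). Conversely, (4) gives $Ub\le Qx\le-Vb$ and $q^tx\ge b^t\pi$ on $\chi$. So $f$ is parabolic, with $y=Mx$ and $z=q^tx-b^t\pi$. The last assertion now follows from Proposition 2(i). ∎

**Remark 1.** Every convex quadratic program with a nonempty bounded feasible region satisfies (5). Its objective is therefore, up to a positive factor and an additive constant, the norm $N_1$ of an affine function on $\chi$. The norm $N_1$ depends on the data only through its dimension.

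We next ask when the norm can be Euclidean, and here we also allow a projective change of variables $x\mapsto(Tx+a)/\ell(x)$, with $\ell$ affine and positive on $\chi$. Multiplying through by $\ell(x)$ and rescaling $w$ turns a norm objective in the new variables into $h_0/\ell$, where $h_0$ is a norm objective in $x$ with the same norm.

**Proposition 4.** Let QP be feasible and bounded below. The following are equivalent:

(i) some function $h_0/\ell$ is faithful, where $h_0$ is a Euclidean norm objective and $\ell$ is affine and positive on $\chi$;

(ii) some function $\|Cx+d\|$ is monotone;

(iii) $f$ is elliptic, or is parabolic or hyperbolic with $y=0$.

If $Q$ is positive semi-definite, these hold if and only if (1) is solvable or $f$ is affine on $\chi$.

*Proof:* Under (iii), one of $\|y\|$, $|z|$ and $|R-z|$, with $R$ large, is monotone. Thus (iii) implies (ii), which implies (i).

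Assume (i), and pass to $\operatorname{aff}(\chi)$. Suppose first that the matrix $[Q\ \ q]$ has rank at most one. Then $f$ is elliptic, or $f=c+z$, or $f=c-\frac12z^2$, with $z$ affine and nonconstant. In the second case $z$ is bounded below. In the third, $z$ is bounded and does not change sign on $\chi$. Indeed, a change of sign would give $h(x\pm\epsilon v)<h(x)$ for $h=h_0/\ell$ and suitable $x,v,\epsilon$, by Lemma 1(i), whereas $h$ has convex sublevel sets. So (iii) holds.

Now let $[Q\ \ q]$ have rank at least two. An optimal $w$ in the definition of $h_0(x)$ remains optimal when its active constraints are imposed as equations and the others are deleted. For a fixed set of equations, the least squares residual is an affine function of $x$ on the set where the equations are solvable. Hence $\chi$ is covered by finitely many closed sets, on each of which $h_0^2$ agrees with the squared Euclidean norm of an affine function. One of these sets has interior.

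By Lemma 1(ii), there is therefore a nonempty open set $W$ on which $\nabla f\ne0$ and

$$G=\ell^2\,\Phi(f),$$

where $G(x)=\|C'x+d'\|^2$ and $\Phi$ is strictly increasing.

For all but at most one value of $\gamma$, the symmetric matrix

$$\begin{bmatrix}Q&q\\q^t&-2\gamma\end{bmatrix}$$

has rank at least three, so that $f-\gamma$ is an irreducible polynomial of degree two. For such $\gamma$ in the open set $f(W)$, the polynomial $G-\Phi(\gamma)\ell^2$ vanishes on the hypersurface $W\cap\{f=\gamma\}$. The common zeros of relatively prime polynomials have codimension at least two. Therefore

$$G-\Phi(\gamma)\ell^2=\alpha(\gamma)(f-\gamma)$$

identically, for a scalar $\alpha(\gamma)$. Subtracting these identities for two values $\gamma_1<\gamma_2$, and writing $\alpha_i=\alpha(\gamma_i)$, gives

$$(\Phi(\gamma_2)-\Phi(\gamma_1))\,\ell^2=(\alpha_1-\alpha_2)f+\alpha_2\gamma_2-\alpha_1\gamma_1.$$

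If $\alpha_1\ne\alpha_2$, then $f$ is a function of $\ell$, contrary to the rank assumption. So $\alpha_1=\alpha_2$, whence $\ell$ is constant and $\alpha_1>0$. Thus $f-G/\alpha_1$ is constant, and $f$ is elliptic.

The last assertion follows from Proposition 3, since $c-\frac12z^2$ is convex only when it is constant. ∎

For the dual program, we apply the definitions to the minimization of $\frac12p^tQp-b^t\lambda$. Let $\mathcal R$ be the column space of $Q$, and let $\mathcal C=\{Qr\mid Ar\ge0\}$, a cone contained in $\mathcal R$.

**Proposition 5.** Let $Q$ be positive semi-definite.

(i) If QD is feasible, it hides a norm if and only if either (2) is solvable, or QP is feasible and $\mathcal C=\mathcal R$.

(ii) If QP has an optimal solution, then at least one of QP and QD hides a norm if and only if (1) is solvable, or (2) is solvable, or $\mathcal C=\{0\}$, or $\mathcal C=\mathcal R$.

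*Proof:* We apply Proposition 3 to QD. By [9, proofs of Propositions 3 and 4], the objective is elliptic if (2) is solvable, and is affine and nonconstant on some feasible segment otherwise. So it is elliptic exactly when (2) is solvable.

Condition (5) for QD says that $A^t\eta=Qr$ and $\eta\ge0$ together imply $Qr=0$ and $b^t\eta\le0$. This splits into two conditions:

- The cone $\{A^t\eta\mid\eta\ge0\}$ meets $\mathcal R$ only at zero. Taking duals of polyhedral cones, this says that $\operatorname{rec}(\chi)+\ker Q=R^n$, that is, $\mathcal C=\mathcal R$.
- The relations $A^t\eta=0$, $\eta\ge0$ imply $b^t\eta\le0$. By Farkas' lemma, this says that QP is feasible.

This proves (i). Under the hypothesis of (ii), both programs are feasible and $f$ is bounded below. So (5) for QP reduces to $\mathcal C=\{0\}$, and (ii) follows. ∎

The hyperbolic type has no polynomial-time test by linear inequalities, unless P = NP.

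**Proposition 6.** For feasible QP with rational data, deciding whether QP hides a norm takes polynomial time if $Q$ is positive semi-definite. For general symmetric $Q$ the problem is coNP-complete, even when $\chi$ is bounded.

*Proof:* The first assertion follows from Proposition 3 and the polynomial solvability of linear inequalities.

In general we may compute $\operatorname{aff}(\chi)$ and pass to it in polynomial time. Suppose that $f$ is then not convex. By Proposition 2(ii), the answer is negative unless $Q$ has exactly one negative eigenvalue and $f$ has a critical point $x^c$. Both conditions can be tested in polynomial time.

If they hold, take $(y,z)$ as in Proposition 2(ii). If QP hides a norm, then

$$Qr=0,\qquad (x-x^c)^tQ(x'-x^c)=y(x)^ty(x')-z(x)z(x')<0\tag{6}$$

for all $r\in\operatorname{rec}(\chi)$ and all noncritical $x,x'\in\chi$, possibly equal.

Now $\chi$ is generated by finitely many rational points and directions, each of polynomial size [17, Theorem 10.2]. Suppose that (6) holds for these generators. Then, after a choice of sign, the image of $\chi$ is the convex hull of finitely many points, each of which is zero or satisfies $z>\|y\|$. So $f$ is hyperbolic. Thus a negative answer is always certified by a violation of (6) of polynomial size, and the problem is in coNP.

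For hardness, use the NP-complete partition problem: given positive integers $a_1,\dots,a_n$, does $a^tx=0$ have a solution in $\{-1,1\}^n$? Consider

$$\underset{x,\zeta}{\text{minimize}}\quad\tfrac12\|x\|^2-\tfrac n2\zeta^2\qquad\text{subject to:}\quad a^tx=0,\quad-1\le x_i\le1,\quad1\le\zeta\le2.$$

Let $y$ be the coordinate vector of $x$ in an orthonormal basis of $a^\perp$, and let $z=\sqrt n\,\zeta$. This is a representation as in Proposition 2(ii). By Propositions 2 and 3 and compactness, the program hides a norm exactly when $\|x\|^2<n$ at every feasible point. That holds exactly when no partition exists. ∎

The following examples separate the cases.

**Example 1.** Let $f=\frac12x_1^2+x_2$, with $0\le x_1\le1$ and $x_2\ge0$. System (1) is not solvable, but $f$ is parabolic, and $N_1(x_1,1,x_2)=f+\frac12$ on $\chi$. By Proposition 4 no Euclidean norm objective is faithful, even after a projective change of variables.

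**Example 2.** Take the same $f$, with $x_1\ge0$ and $0\le x_2\le1$. The program has an optimal solution, neither (1) nor (2) is solvable, and $\mathcal C$ is a half-line. By Proposition 5, neither QP nor QD hides any norm.

**Example 3.** The nonconvex function $f=-x_1x_2$ equals $\frac12y^2-\frac12z^2$ for $y=(x_1-x_2)/\sqrt2$ and $z=(x_1+x_2)/\sqrt2$. On $[1,2]^2$ it is hyperbolic, with $\rho=1/3$. On $[0,1]^2$ it hides no norm, because $|y|=z>0$ at $(1,0)$. This is so although the convex function $-\sqrt{x_1x_2}$ is monotone there.

## An Application to All Convex Programs, and Gauge Duality

The gauge duality constructions of [9] require (1) or (2), and Example 2 shows that no faithful norm objective can extend them to all convex programs. The obstruction disappears if the reformulation may carry a multiplier for each constraint, so that adding a constraint changes it by more than one inequality. For $Q=M^tM$, consider the Euclidean minimum norm problem

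$$\begin{aligned}\text{HNP:}\qquad&\underset{x,\lambda,\tau}{\text{minimize}}&&\|(2Mx,\ 1-2\tau)\|\\&\text{subject to:}&&Ax-\tau b\ge0\\&&&-Qx+A^t\lambda-\tau q=0\\&&&b^t\lambda-q^tx+\tau\ge1\\&&&\lambda\ge0,\quad\tau\ge0.\end{aligned}$$

Apart from factoring $Q$, no computation is needed to write it down.

The homogenization is that of the self-dual embeddings of Ye, Todd and Mizuno [18] and Andersen and Ye [1]; see Banjac [3] for a recent general form. For quadratic programs, those embeddings contain a nonlinear constraint involving $x^tQx/\tau$. Raghunathan [14] gives a linearly constrained homogeneous model, but it needs a computed parameter and a Hessian that is positive definite on the null space of the equations. The new element in HNP is its third constraint. This normalization turns the paraboloid on which the duality gap vanishes into a sphere.

**Proposition 7.** Let $Q$ be positive semi-definite and let $q,A,b$ be arbitrary. Then HNP has an optimal solution, and its optimal value is one.

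(i) If QP has an optimal solution, then

$$(\bar x,\bar\lambda)\mapsto\frac{(\bar x,\bar\lambda,1)}{1+\bar x^tQ\bar x}$$

is a bijection from the Karush-Kuhn-Tucker (K-K-T) pairs of QP onto the optimal solutions of HNP. Its inverse is $(x,\lambda,\tau)\mapsto(x/\tau,\lambda/\tau)$.

(ii) Otherwise, every optimal solution of HNP has $\tau=0$ and satisfies

$$Ax\ge0,\quad Qx=0,\quad A^t\lambda=0,\quad\lambda\ge0,\quad b^t\lambda-q^tx\ge1.\tag{7}$$

Then either $b^t\lambda>0$, which certifies that QP is infeasible, or $q^tx<0$, which certifies that QD is infeasible.

*Proof:* For a feasible point of HNP, write

$$u=(2Mx,\ 1-2\tau),\qquad s=Ax-\tau b\ge0,\qquad\theta=b^t\lambda-q^tx+\tau-1\ge0,$$

and use primes for a second feasible point. The equality constraint gives $\lambda^ts'=x^tQx'+\tau q^tx'-\tau'b^t\lambda$. Adding this to its symmetric counterpart and to $\tau\theta'+\tau'\theta$, we obtain

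$$u^tu'-1=4x^tQx'+4\tau\tau'-2\tau-2\tau'=2(\lambda^ts'+(\lambda')^ts+\tau\theta'+\tau'\theta)\ge0.\tag{8}$$

In particular $\|u\|\ge1$, with equality exactly when $\lambda^ts=0$ and $\tau\theta=0$.

Suppose that $\|u\|=1$ and $\tau>0$. Then $(\bar x,\bar\lambda)=(x/\tau,\lambda/\tau)$ is a K-K-T pair, and $\theta=0$. Every K-K-T pair satisfies $b^t\bar\lambda-q^t\bar x=\bar x^tQ\bar x$, so $\theta=0$ means that $\tau=1/(1+\bar x^tQ\bar x)$. Conversely, this scaling of any K-K-T pair is feasible for HNP and has $\|u\|=1$.

The feasible points with $\|u\|=1$ and $\tau=0$ are those with $\tau=0$ and $Mx=0$. They are exactly the solutions of (7).

It remains to show that (7) is solvable if and only if QP has no optimal solution. If $(x,\lambda)$ solves (7), then any feasible $\bar x$ for QP gives $b^t\lambda\le\bar x^tA^t\lambda=0$. Likewise, any feasible $(\bar p,\bar\lambda)$ for QD gives $q^tx=\bar\lambda^tAx\ge0$. This justifies the certificates in (ii), and shows that (7) excludes a K-K-T pair.

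Conversely, suppose that QP has no optimal solution. If both programs were feasible, $f$ would be bounded below and would attain its minimum by the Frank–Wolfe theorem [8]. So one of them is infeasible, and Farkas' lemma yields a solution of (7) with $x=0$ or $\lambda=0$. ∎

**Remark 2.** Let $\mathcal U$ be the polyhedron of vectors $u$ arising from feasible points of HNP. The gauge dual [10] of minimizing $\|u\|$ over $\mathcal U$ is to minimize $\|u'\|$ subject to $u^tu'\ge1$ for all $u\in\mathcal U$. By (8), every element of $\mathcal U$ is feasible for this dual. By the Cauchy–Schwarz inequality, the shortest element of $\mathcal U$, which has length one, solves both problems. Thus every convex quadratic program gives rise to a dual pair of Euclidean gauge programs with a common solution, whether or not (1) or (2) is solvable.

## References

[1] E.D. Andersen and Y. Ye, "On a homogeneous algorithm for the monotone complementarity problem," Math. Programming 84, 375-399, 1999.

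[2] A.Y. Aravkin, J.V. Burke, D. Drusvyatskiy, M.P. Friedlander, and K.J. MacPhee, "Foundations of gauge and perspective duality," SIAM J. Optim. 28, 2406-2434, 2018.

[3] G. Banjac, "Homogeneous self-dual embedding via perspective functions," arXiv:2607.22278, 2026.

[4] C. Connell and E.B. Rasmusen, "Concavifying the quasiconcave," J. Convex Anal. 24, 1239-1262, 2017.

[5] G. Debreu, "Least concave utility functions," J. Math. Econom. 3, 121-129, 1976.

[6] J.A. De Loera, J. Haddock, and L. Rademacher, "The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential," SIAM J. Comput. 49, 138-169, 2020.

[7] J.A. Ferland, "Maximal domains of quasi-convexity and pseudo-convexity for quadratic functions," Math. Programming 3, 178-192, 1972.

[8] M. Frank and P. Wolfe, "An algorithm for quadratic programming," Naval Res. Logist. Quart. 3, 95-110, 1956.

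[9] R.M. Freund, "Hidden minimum-norm problems in quadratic programming," Sloan Working Paper 1768-86, MIT, 1986.

[10] R.M. Freund, "Dual gauge programs, with applications to quadratic programming and the minimum-norm problem," Math. Programming 38, 47-67, 1987.

[11] A.J. Hoffman, "On approximate solutions of systems of linear inequalities," J. Res. Nat. Bur. Standards 49, 263-265, 1952.

[12] Y. Kannai, "Concavifiability and constructions of concave utility functions," J. Math. Econom. 4, 1-56, 1977.

[13] J.E. Martínez-Legaz and S. Romano-Rodríguez, "Lower subdifferentiability of quadratic functions," Mathematics Preprint Series 88, Universitat de Barcelona, 1990.

[14] A.U. Raghunathan, "Homogeneous formulation of convex quadratic programs for infeasibility detection," arXiv:2112.15316, 2022.

[15] R.T. Rockafellar, Convex analysis, Princeton University Press (Princeton, New Jersey, 1970).

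[16] S. Schaible, "Quasiconvex, pseudoconvex, and strictly pseudoconvex quadratic functions," J. Optim. Theory Appl. 35, 303-338, 1981.

[17] A. Schrijver, Theory of linear and integer programming, John Wiley & Sons (Chichester, 1986).

[18] Y. Ye, M.J. Todd, and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," Math. Oper. Res. 19, 53-67, 1994.
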